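\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Width}{\textsc{Width}}
\DeclareMathOperator{\tr}{tr}

\title{Fast linear bandits: the extra $\sqrt d$ of Thompson sampling is necessary, its $d^2$ cost per round is not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear bandit algorithms must repeatedly solve a least squares problem and search a set of arms. Thompson sampling does this with $O(d^2)$ operations and one call to a linear optimisation oracle per round. Its regret bound over $T$ rounds, $\tO(d^{3/2}\sqrt T)$, exceeds the minimax rate by a factor $\sqrt d$. Agrawal and Goyal asked in 2013 whether an efficient algorithm can remove this factor.
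We show that the answer is no in their setting of adaptively chosen sets of arms, when the current set is accessed through the oracle. With $Q\le 2^d$ calls per round, the optimal regret is $\min\{T,\,d^{3/2}\sqrt{T/\log(2Q)}\}$, up to factors logarithmic in $T$. The lower bound allows unlimited computation between calls, and the set of arms changes fewer than $d$ times.
The quadratic cost, on the other hand, can be removed. A preconditioned gradient scheme for drifting least squares attains the optimal regret for every $Q$ with $O(d(Q+\log T))$ operations per round, without any eigenvalue assumption. It also gives a version of LinUCB with regret $\tO(d\sqrt T)$ and $\tO(d)$ operations per arm.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In each round $n=1,\dots,T$ of a linear bandit problem, a learner is offered a set of arms $\cD_n\subset\R^d$. It plays some $x_n\in\cD_n$ and observes $y_n=x_n\tp\theta^*+\xi_n$, where $\theta^*$ is unknown and $\xi_n$ is noise. The sets may depend on the arms played and the rewards observed so far. The aim is to keep small the regret
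\begin{align*}
\cR_T=\sum_{n=1}^T\Big(\max_{x\in\cD_n}x\tp\theta^*-x_n\tp\theta^*\Big).
\end{align*}
If computation is free, the optimal regret is of order $d\sqrt T$ up to logarithms \citep{dani,abbasi}. The algorithms that achieve it have two expensive steps.

The first is the regression. Updating a least squares estimate and its confidence ellipsoid takes $O(d^2)$ operations per round. \citet{korda} proposed to track the drifting least squares solution by stochastic gradient descent, at cost $O(d)$. They proved a regret bound when the empirical covariance of the played arms has eigenvalues bounded away from zero. For LinUCB, where this cannot be guaranteed, they gave experiments and left the analysis open.

The second is the search. Maximising an upper confidence bound over $\cD_n$ is NP-hard in general, even when maximising a linear function is easy. For large sets one therefore uses algorithms that need only a \emph{linear optimisation oracle}, which maps $v\in\R^d$ to a maximiser of $x\tp v$ over $\cD_n$. Thompson sampling makes one such call per round and has regret $\tO(d^{3/2}\sqrt T)$ \citep{agrawal}. Agrawal and Goyal asked whether efficient algorithms can reach $d\sqrt T$, or whether there is a gap between the computational and the information-theoretic rates.

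We determine the price of both steps. Let $\cR^*(d,T,Q)$ be the minimax expected regret of learners that see $\cD_n$ only through $Q$ oracle calls in round $n$. Put $s=\min\{d,\,1+\lfloor\log_2Q\rfloor\}$. Our main result (Corollary \ref{cor:main}) is that, for all $d$, $T$ and $Q$,
\begin{align}\label{eq:main}
\frac{c\,\Phi}{\sqrt{\log(2T)}}\le\cR^*(d,T,Q)\le C\,\Phi\log^2(2T),
\qquad\text{where }\ \Phi=\min\Big\{T,\ d^{3/2}\sqrt{T/s}\Big\}.
\end{align}
Here and below $c$ and $C$ denote positive absolute constants, and $\tO$ hides logarithmic factors.

The lower bound (Theorem \ref{thm:lower}) shows that Thompson sampling is optimal, up to logarithms, among all algorithms that make polynomially many calls. At polynomial horizons $T\ge d^3$, saving a factor $d^{\epsilon}$ in its regret takes $\exp(d^{2\epsilon-o(1)})$ calls. The idea is to offer a small ball of arms together with one long arm, which points along the learner's current estimation error. The long arm has a high reward. Its direction, however, is exactly what the learner does not know, so the oracle is never asked a question that would reveal it.

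The upper bound (Theorem \ref{thm:upper}) is attained with $O(d(Q+\log T))$ operations in every round. For $Q=1$ this is the time needed to write down an arm, up to one logarithm. It rests on a gradient scheme that maintains a valid confidence ellipsoid for arbitrary adaptively chosen data (Theorem \ref{thm:track}). The same scheme gives the fast LinUCB sought by \citet{korda}, with the usual $\tO(d\sqrt T)$ regret. Unlike their method, it stores a $d\times d$ preconditioner, which it updates rarely.

\paragraph{Related work.}
\citet{abeille17} traced the extra $\sqrt d$ of Thompson sampling to the inflation of its perturbations, and \citet{hamidi} showed that the uninflated algorithm can have linear regret. These results concern one family of algorithms. The factor can be removed when there is a single set of arms. \citet{abeille25} did so for smooth, strongly convex sets, and \citet{gopalan} recently obtained $O(d\sqrt T)$ on an arbitrary compact set with one call per round. Theorem \ref{thm:lower} shows that such guarantees cannot extend to adaptively changing sets. \citet{jin} determines the regret for finite adaptive sets without computational constraints, and \citet{lattimore23} shows that adaptivity makes confidence intervals wider. Hiding a long point behind a ball is the device used by \citet{brieden} to show that oracles cannot approximate the radius of a convex body. What we add is to tie that point to the posterior error, which keeps it both valuable and hidden while the learner gathers data.

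Earlier linear bandit algorithms with cost below $d^2$ need structure in the data. Those based on stochastic gradients assume well-conditioned designs \citep{korda,ding}, and the regret of sketching methods grows with the tail of the spectrum \citep{kuzborskij}. Our scheme builds on the online Newton step \citep{hazan}, rare switching \citep{abbasi}, online row sampling \citep{cohen} and adaptive distance estimation \citep{cherapanamjeri}. \citet{goranci} proved that online row sampling is robust to adaptive inputs; we use a direct argument that needs no spectral approximation. \citet{jiang} apply row sampling to dynamic least squares, with a multiplicative guarantee on the residual rather than a confidence set. Drawing perturbations from a stored collection is the idea behind ensemble sampling \citep{lu}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gradient Descent for Drifting Least Squares}
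\label{sec:track}
This section describes fRLS-PGD (fast Regularised Least Squares by Preconditioned Gradient Descent), given as Algorithm \ref{alg:track}. Every sample contributes to the gradient, but only a few contribute to the preconditioner $H$. The iterate $\theta$ moves only at rare \emph{refreshes}. We write $\|x\|_A^2=x\tp Ax$, and we count an arithmetic operation, a square root or a random draw as one operation.

\begin{algorithm}[ht]
\caption{fRLS-PGD}
\label{alg:track}
\begin{algorithmic}
\State {\bfseries Initialisation:} Given an odd integer $L$, put $m=dL$ and draw $\gamma_1,\dots,\gamma_m$ i.i.d.\ from $\cN(0,I_d)$.
\State Set $H=LI_d$, $\theta=0$, $G=0$, $\tau=0$. Maintain $S$ with $SS\tp=H^{-1}$, and $g_i=S\gamma_i$ for $i\le m$.
\Function{Width}{$x$}
\State Draw $L$ indices $i$ independently and uniformly from $\{1,\dots,m\}$.
\State \Return $10$ times the median of the corresponding values $|x\tp g_i|$.
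\EndFunction
\Procedure{Insert}{$x_n,y_n$}
\State $p_n\gets\min\{1,\,L\cdot\Width(x_n)^2\}$, and draw $b_n\sim\mathrm{Bernoulli}(p_n)$.
\State $G\gets G+(y_n-x_n\tp\theta)x_n$, and $\tau\gets\tau+p_n$.
\If{$b_n=1$ or $\tau\ge1$} \Comment{refresh}
\State If $b_n=1$, set $H\gets H+x_nx_n\tp/p_n$ and update $S,g_1,\dots,g_m$.
\State $\theta\gets\theta+H^{-1}G$; then $G\gets0$ and $\tau\gets0$.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Initially $S=L^{-1/2}I$. To update it, put $v=S\tp x_n/\sqrt{p_n}$ and $\kappa=(1-(1+\|v\|^2)^{-1/2})/\|v\|^2$, so that $(I-\kappa vv\tp)^2=(I+vv\tp)^{-1}$. Replace each $g_i$ by $g_i-\kappa(v\tp\gamma_i)Sv$, and then $S$ by $S-\kappa(Sv)v\tp$. Thus the initialisation and each refresh cost $O(d^2L)$. A call to \Width, or an insertion without a refresh, costs $O(dL)$.

\paragraph{Results}
We use two assumptions.

\noindent\textbf{(A1)} $\|\theta^*\|\le1$ and $\|x_n\|\le1$ for all $n$.

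\noindent\textbf{(A2)} Given $x_n$ and everything that precedes it, $\xi_n$ is $1$-sub-Gaussian: the conditional mean of $e^{\eta\xi_n}$ is at most $e^{\eta^2/2}$ for all $\eta\in\R$.

\noindent The point $x_n$ may depend on the whole past, including the internal state of the algorithm. Call an index $i$ \emph{good} for $v\in\R^d$ if $\|v\|/10\le|v\tp\gamma_i|\le3\|v\|$. Say that the $\gamma_i$ are \emph{well spread} if every $v$ has at least $3m/4$ good indices and the matrix $[\gamma_1,\dots,\gamma_m]$ has operator norm at most $3\sqrt m$. Let $H_n$ be the value of $H$ just before the $n$th insertion.

\begin{theorem}\label{thm:track}
There is an absolute constant $C_0$ such that the following holds. Assume (A1) and (A2), let $\delta\in(0,1]$ and $L\ge C_0\log(2T/\delta)$, and put $\beta=500L\sqrt d$. If at most $T$ samples are inserted, then with probability at least $1-\delta$:
\begin{enumerate}
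\item[(i)] the $\gamma_i$ are well spread;
\item[(ii)] there are at most $6002\,dL^2$ refreshes, and $\sum_n\|x_n\|^2_{H_n^{-1}}\le4002\,dL$;
\item[(iii)] $\|\theta-\theta^*\|_H\le\beta$ initially and after every insertion.
\end{enumerate}
Moreover, if the $\gamma_i$ are well spread, each call to \Width\ satisfies
\begin{align}\label{eq:width}
\|x\|_{H^{-1}}\le\Width(x)\le30\|x\|_{H^{-1}}
\end{align}
with probability at least $1-e^{-L/8}$, conditionally on $x$ and the past.
\end{theorem}

\paragraph{Proof Sketch}
Being well spread is a property of all directions at once, so \eqref{eq:width} holds however $x$ was chosen. Hence $p_n$ is of order $L\|x_n\|^2_{H_n^{-1}}$. Each accepted sample then raises $\log\det H$ by order $1/L$, which gives (ii).

For (iii), let $\alpha_n$ be the prediction error $x_n\tp(\theta-\theta^*)$. The gradient step lowers $\|\theta-\theta^*\|_H^2$ by about $2\alpha_n^2$ per sample, while the growth of $H$ raises it by only $\alpha_n^2$ on average. The difference absorbs the fluctuations due to sampling, and the noise adds a constant per refresh. The full proof is in Appendix \ref{app:track}.

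\paragraph{Complexity}
The total cost is $O(TdL+d^3L^3)$. Up to logarithms, the first term dominates once $T\ge d^2$. This is also the range in which a regret bound of $d\sqrt T$ is better than the trivial bound $2T$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear Bandits with Preconditioned GD}
\label{sec:upper}
\paragraph{Background}
We use the model of \citet{abbasi} and \citet{agrawal}. An \emph{environment} consists of a parameter $\theta^*$ in the unit ball, noise satisfying (A2), and a rule for choosing the sets of arms that satisfies the following.

\noindent\textbf{(A3)} $\cD_n$ is a nonempty compact subset of the unit ball, determined by $(x_1,y_1,\dots,x_{n-1},y_{n-1})$.

\noindent The rule is arbitrary and is not known to the learner, and the environment also fixes how the oracle breaks ties. An \emph{oracle learner} knows $d$ and $T$, may randomise, and learns about $\cD_n$ only by calling its oracle in round $n$. It must play $x_n\in\cD_n$ almost surely in every environment. All rules are assumed measurable. Then $\cR^*(d,T,Q)$ is the infimum, over oracle learners making at most $Q$ calls per round, of the supremum of $\E\cR_T$ over environments.

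Algorithm \ref{alg:ts} perturbs the fRLS-PGD iterate by signed sums of $s$ stored vectors. For $Q=1$ it is a form of Thompson sampling. As $Q$ grows, the best of the signed sums becomes optimistic with a smaller perturbation.

\begin{algorithm}[ht]
\caption{fTS-PGD}
\label{alg:ts}
\begin{algorithmic}
\State {\bfseries Input:} $Q\ge1$. Put $s=\min\{d,\,1+\lfloor\log_2Q\rfloor\}$ and initialise fRLS-PGD.
\For{each round $n$ that is not paused}
\State Draw distinct indices $i_1,\dots,i_s\le m$ and a sign $\varepsilon_1$, uniformly at random.
\For{$(\varepsilon_2,\dots,\varepsilon_s)\in\{-1,1\}^{s-1}$}
\State Call the oracle at $\theta(\varepsilon)=\theta+\frac{20\beta}{s}\sum_{j=1}^s\varepsilon_jg_{i_j}$ and receive $x(\varepsilon)$.
\EndFor
\State Play the arm $x_n=x(\varepsilon)$ with the largest value of $x(\varepsilon)\tp\theta(\varepsilon)$.
\State Observe $y_n$ and call \textsc{Insert}$(x_n,y_n)$.
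\EndFor
\end{algorithmic}
\end{algorithm}

To bound the cost of every single round, we spread the initialisation and each refresh over the next $d$ rounds, which we call \emph{paused}. In a paused round the learner plays any arm, found with one call, and discards the reward.

When $\cD_n$ is given as a list of at most $K$ arms, we define fLinUCB-PGD in the same way, except that it plays a maximiser of $x\tp\theta+\beta\,\Width(x)$ over the list.

\paragraph{Results}
\begin{theorem}\label{thm:upper}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] With a suitable $L=O(\log(2T))$, fTS-PGD makes at most $Q$ oracle calls and $O(d(Q+L))$ operations in every round, and $\E\cR_T\le CL^2d^{3/2}\sqrt{T/s}$.
\item[(b)] With a suitable $L=O(\log(2KT))$, fLinUCB-PGD makes $O(KdL)$ operations in every round, and $\E\cR_T\le CL^{3/2}d\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) there are $2^{s-1}\le Q$ calls. If the signs are enumerated by a Gray code, the first $\theta(\varepsilon)$ costs $O(sd)$ and each further one costs $O(d)$. Together with the costs in Section \ref{sec:track}, this gives the stated operation counts.

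Apply Theorem \ref{thm:track} with $\delta=1/T$. The regret of a round is at most $2$, so the event on which the theorem fails contributes $O(1)$. Outside that event, the number of paused rounds is at most $\min\{T,Cd^2L^2\}\le C'Ld\sqrt T$. This is within both bounds, since $s\le d$. Below, $\theta$ and $H$ are the values at the start of the round. By Theorem \ref{thm:track}(ii), Cauchy--Schwarz and $\|x_n\|_{H^{-1}}\le1$,
\begin{align}\label{eq:potential}
\E\sum_{n\text{ not paused}}\|x_n\|_{H^{-1}}\le C\sqrt{dLT}.
\end{align}

(a) The argument follows the pattern of \citet{abeille17}. Consider an unpaused round in which the $\gamma_i$ are well spread and $\|\theta-\theta^*\|_H\le\beta$. Let $\E_n$ denote expectation given the past. Write $h(v)=\max_{x\in\cD_n}x\tp v$, let $\tilde\theta$ be the selected $\theta(\varepsilon)$, and put $J=x_n\tp\tilde\theta=h(\tilde\theta)$. Since $\|S\gamma\|_H=\|\gamma\|$ and the indices are distinct,
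\[
\|\tilde\theta-\theta\|_H\le\frac{20\beta}{s}\cdot3\sqrt{m}\cdot\sqrt s=60\beta\sqrt{m/s}=:B .
\]
Using $h(\theta)\ge x_n\tp\theta$ and $\beta\le B$, we get
\begin{align}\label{eq:J}
J-h(\theta)\le B\|x_n\|_{H^{-1}}\qquad\text{and}\qquad J-x_n\tp\theta^*\le2B\|x_n\|_{H^{-1}}.
\end{align}
The value $J$ is at least the average of $h(\theta(\varepsilon))$ over $\varepsilon_2,\dots,\varepsilon_s$, and $h$ is convex. So $\E_nJ\ge h(\theta)$ by Jensen's inequality.

Let $x^*$ be a best arm in $\cD_n$. By Markov's inequality, with probability at least $1/2$ at least half of $i_1,\dots,i_s$ are good for $S\tp x^*$. Given the indices, $\varepsilon_1g_{i_1}\tp x^*\ge0$ with probability at least $1/2$. When both events occur, choosing the other signs to match those of $g_{i_j}\tp x^*$ gives
\[
J\ge\theta\tp x^*+\frac{20\beta}{s}\cdot\frac s2\cdot\frac{\|x^*\|_{H^{-1}}}{10}=\theta\tp x^*+\beta\|x^*\|_{H^{-1}}\ge h(\theta^*).
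\]
So $J\ge h(\theta^*)$ with probability at least $1/4$, and by \eqref{eq:J},
\[
h(\theta^*)-\E_nJ\le h(\theta^*)-h(\theta)\le4\,\E_n\big(J-h(\theta)\big)_+\le4B\,\E_n\|x_n\|_{H^{-1}}.
\]
Adding the second inequality of \eqref{eq:J}, the conditional expected regret of the round is at most $6B\,\E_n\|x_n\|_{H^{-1}}$. Now use \eqref{eq:potential} and $B=O(L^{3/2}d/\sqrt s)$.

(b) Take $L$ large enough that also $KTe^{-L/8}\le1/T$. Except with probability $2/T$, the conclusions of Theorem \ref{thm:track} hold and all the widths satisfy \eqref{eq:width}. In each unpaused round the index of $x_n$ is then at least that of $x^*$, which is at least $h(\theta^*)$. The regret of the round is therefore at most $x_n\tp(\theta-\theta^*)+\beta\,\Width(x_n)\le31\beta\|x_n\|_{H^{-1}}$. Again use \eqref{eq:potential}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Lower Bound for Oracle Learners}
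\label{sec:lower}
We now show that Theorem \ref{thm:upper}(a) cannot be improved by more than logarithmic factors, whatever the running time or memory. The statement has two further parameters: $M$ limits how often the set of arms changes, and $k$ limits its size. The main case is $M=k=d$.

\paragraph{Results}
\begin{theorem}\label{thm:lower}
Let $d,T,Q,M$ and $k\le d$ be positive integers, and suppose that
\[
\Gamma:=\frac kd\,\min\Big\{M,\ \frac{d}{\log(20QT)}\Big\}\ge2^{15}.
\]
For every oracle learner that makes at most $QT$ calls in total, there is an environment with independent $\cN(0,1)$ noise in which
\[
\E\cR_T\ge\frac1{320}\min\big\{T,\ d\sqrt{\Gamma T}\big\}.
\]
In this environment each $\cD_n$ has at most $(5d)^k+1$ arms, and $\cD_n$ changes only after every $\lceil T/M\rceil$ rounds. The bound holds even if the oracle of each round remains available for $T/M$ further rounds.
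\end{theorem}

\paragraph{Proof Sketch}
Take $k=d$ and suppose that the set may change in every round. Draw $\theta^*$ from $\cN(0,\sigma^2I)$, and let $\mu_n$ be the ridge estimate, which is the posterior mean. Offer a ball of radius $r$ together with one arm $u$, of length about $1$, in the direction of $\theta^*-\mu_n$.

Given the past, $u$ is a centred Gaussian vector. So for any unit vector $v$ that the learner can compute, $v\tp u$ is of order $d^{-1/2}$. If $r\approx\sqrt{\log(QT)/d}$, the ball wins every oracle call. The learner then behaves exactly as if $u$ were absent, and its presence leaks nothing about $\theta^*$.

The arms in the ball are short, so they carry little information. With $\sigma^2=d/(Tr^2)$, half of the prior variance survives all $T$ rounds. The reward of $u$ therefore stays of order $\sigma\sqrt d$, and the regret is of order $T\sigma\sqrt d=d\sqrt T/r$.

Finally, $\mu_n$ drifts slowly, so $u$ needs to be re-aimed only occasionally. The full proof is in Appendix \ref{app:lower}.

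\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold for all positive integers $d$, $T$ and $Q$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}(a) and $\cR_T\le2T$. For the lower bound put $z=\log(20QT)$. Either $s=d$, or $z\le Cs\log(2T)$.

If $d/z\ge2^{15}$, then $s<d$, and Theorem \ref{thm:lower} with $M=k=d$ gives the claim, because $\Gamma=d/z$.

Otherwise $d/s\le C'\log(2T)$, and it suffices to show $\cR^*\ge c\min\{T,d\sqrt T\}$. On the unit ball of dimension $d'\le2T$, with $\cN(0,1)$ noise, every learner has expected regret at least $d'\sqrt T/(16\sqrt3)$ for some $\theta^*$ with $\|\theta^*\|^2=d'^2/(48T)$ \citep[Theorem 24.2]{book}. Apply this in a subspace of dimension $d'=\min\{d,\lfloor\sqrt T\rfloor\}$.
\end{proof}

\paragraph{Dependence on $d$}
A learner with polynomially many calls can be forced to have linear regret up to a horizon of order $d^3/\log d$. With unlimited search, the average regret becomes small after $\tO(d^2)$ rounds.

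\paragraph{Dependence on the number of changes}
For $k=d$, $2^{15}\le M\le d/\log(20QT)$ and $T\ge Md^2$, the lower bound is of order $d\sqrt{MT}$. This is the regret obtained by restarting an $O(d\sqrt T)$ algorithm for a fixed set, such as that of \citet{gopalan}, at each change. In this range, then, an oracle learner gains nothing in worst-case order from its earlier data, although $\theta^*$ never changes. With unlimited search the regret is $\tO(d\sqrt T)$ for every $M$.

\paragraph{Dependence on the number of arms}
\citet{agrawal} also prove the bound $\tO(d\sqrt{T\log K})$ for sets of at most $K$ arms. Suppose that $C\log(2d)\log(20QT)\le\log K\le d$, and take $M=d$ and $k=\lfloor\log(K-1)/\log(5d)\rfloor$. Theorem \ref{thm:lower} then shows that this bound too, where it is below $T$, is optimal up to logarithms in $d$, $Q$ and $T$.

\paragraph{Discussion}
The lower bound also holds for convex sets with a much stronger oracle, which minimises any convex function $f:\R^d\to\R$ over $\cD_n$ (see the end of Appendix \ref{app:lower}). This covers projection, membership and separation oracles.

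The proof uses two features of the model. The environment reacts to past rewards, as in \citet{agrawal}. Also, the learner cannot keep all past oracles indefinitely; otherwise it could eventually locate an old hidden arm in our construction. We make no claim about environments that ignore the rewards, or about learners that receive and store explicit descriptions of the sets.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
The two computational steps of a linear bandit algorithm have very different prices. The regression can be done in nearly linear time per round, without strong convexity, at the cost of logarithmic factors in the regret. Replacing the search by $Q\le2^d$ linear optimisations costs a factor $\sqrt{d/\log(2Q)}$ when the sets of arms are adaptive, and no algorithm avoids this. We have not optimised the constants or tested the algorithms numerically. The exact logarithmic factors remain open, as does the existence of a similar gap for explicitly described polytopes.

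\section*{Appendix}
\appendix

Both proofs use the following form of the self-normalised bound.

\begin{lemma}\label{lem:self}
Let $a_n\in\R^d$ be predictable and let $\zeta_n$ be adapted and conditionally $1$-sub-Gaussian. Put $A_n=\sum_{i\le n}a_ia_i\tp$ and $Z_n=\sum_{i\le n}\zeta_ia_i$. For $z>0$, with probability at least $1-e^{-z}$,
\[
\|Z_n\|^2\le2\tr A_n+4z\qquad\text{for every $n$ such that }A_n\preceq I .
\]
\end{lemma}
\begin{proof}
Theorem 1 of \citet{abbasi} states that, with this probability, $\|Z_n\|^2_{(I+A_n)^{-1}}\le\log\det(I+A_n)+2z$ for all $n$. Now use $I+A_n\preceq2I$ and $\log\det(I+A_n)\le\tr A_n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:track}}
\label{app:track}
The three parts of the theorem are proved in turn:
\begin{description}
\item[Step 1] shows that the widths are accurate;
\item[Step 2] counts the refreshes;
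\item[Step 3] bounds the estimation error.
\end{description}
We exclude $O(T)$ events, each of probability at most $e^{-cL}$. Their union has probability at most $\delta$ when $C_0$ is large enough. We use Ville's inequality several times: a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. We set $b_n/p_n=0$ when $p_n=0$.

\subsection*{\underline{Step 1: Accuracy of the widths}}
For a unit vector $v$, the set $\{\gamma:1/10\le|v\tp\gamma|\le3\}$ has standard Gaussian measure greater than $0.9$. Each such set is a fixed Boolean combination of four half-spaces, so the family has VC dimension $O(d)$. The expected largest deviation between the empirical and true measures of these sets is therefore at most $C\sqrt{d/m}=C/\sqrt L$ \citep[Theorem 8.3.23]{vershynin}. This is at most $0.05$ for large $C_0$. By the bounded differences inequality, the largest deviation is at most $0.15$ except with probability $e^{-m/50}$. The operator norm of a $d\times m$ standard Gaussian matrix exceeds $\sqrt d+2\sqrt m$ with probability at most $e^{-m/2}$. This proves (i).

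We have $x\tp g_i=(S\tp x)\tp\gamma_i$ and $\|S\tp x\|=\|x\|_{H^{-1}}$. So \eqref{eq:width} holds whenever more than half of the $L$ indices drawn are good for $S\tp x$. Each is good with probability at least $3/4$, and Hoeffding's inequality bounds the failure probability by $e^{-L/8}$.

Put $\ell_n=\|x_n\|^2_{H_n^{-1}}$, and note that $\ell_n\le1/L$. Excluding the failure of \eqref{eq:width} at each insertion, we have for all $n$
\begin{align}\label{eq:p}
L\ell_n\le p_n\le900L\ell_n .
\end{align}

\subsection*{\underline{Step 2: Number of refreshes}}
The sum $\sum_nb_n/p_n$ has mean at most $T$, so it is at most $Te^L$ except with probability $e^{-L}$. The final matrix then satisfies
\[
\log\det(H/L)\le d\log(1+Te^L)\le2dL .
\]
By \eqref{eq:p}, each $n$ with $b_n=1$ raises $\log\det H$ by $\log(1+\ell_n/p_n)\ge1/(1000L)$. Hence $\sum_nb_n\le2000\,dL^2$.

The conditional mean of $e^{-b_n}$ is at most $e^{-p_n/2}$, so $\exp\sum_n(p_n/2-b_n)$ is a supermartingale. Except with probability $e^{-L}$,
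\[
\sum_np_n\le2\sum_nb_n+2L\le4002\,dL^2 .
\]
There are at most $\sum_nb_n+\sum_np_n$ refreshes, and $\sum_n\ell_n\le\sum_np_n/L$. This proves (ii).

\subsection*{\underline{Step 3: The confidence ellipsoid}}
The refreshes cut the samples into blocks. Within a block $\mathcal B$ the values of $H$ and $e=\theta-\theta^*$ are constant. Also $\sum_{\mathcal B}p_n\le2$, so \eqref{eq:p} gives
\begin{align}\label{eq:block}
\sum_{n\in\mathcal B}\ell_n\le2/L .
\end{align}
Put $\alpha_n=x_n\tp e$ and $W=\sum_{\mathcal B}\xi_nx_n$. The refresh that ends the block uses $G=W-\sum_{\mathcal B}\alpha_nx_n$. It produces
\[
H'=H+\sum_{\mathcal B}\frac{b_n}{p_n}x_nx_n\tp,\qquad e'=e+(H')^{-1}G .
\]
Expanding the square gives
\[
\|e'\|_{H'}^2=\|e\|_H^2+\sum_{\mathcal B}\frac{b_n}{p_n}\alpha_n^2+2\sum_{\mathcal B}\alpha_n(\xi_n-\alpha_n)+\|G\|^2_{(H')^{-1}} .
\]
By $H'\succeq H$, Cauchy--Schwarz, \eqref{eq:block} and $L\ge16$,
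\[
\|G\|^2_{(H')^{-1}}\le2\|W\|^2_{H^{-1}}+2\Big(\sum_{\mathcal B}\ell_n\Big)\sum_{\mathcal B}\alpha_n^2\le2\|W\|^2_{H^{-1}}+\frac14\sum_{\mathcal B}\alpha_n^2 .
\]
Therefore
\begin{align}\label{eq:decomp}
\|e'\|_{H'}^2-\|e\|_H^2\le
\underbrace{\sum_{\mathcal B}\Big(\frac{b_n}{p_n}-\frac32\Big)\alpha_n^2}_{\text{sampling term}}
+\underbrace{\sum_{\mathcal B}\Big(2\alpha_n\xi_n-\frac{\alpha_n^2}4\Big)}_{\text{cross term}}
+\underbrace{2\|W\|^2_{H^{-1}}}_{\text{noise term}} .
\end{align}
We bound the three terms separately.
\begin{description}
\item[Sampling term] Let $\chi_n$ be the indicator that $p_n\ge L\ell_n$ and that $\|e\|_H\le\beta$ just before the $n$th insertion. It is determined before $b_n$ is drawn, and $\chi_n\alpha_n^2\le\beta^2p_n/L$. Put $\eta=L/(2\beta^2)$, so that $\eta\chi_n\alpha_n^2b_n/p_n\in[0,1/2]$. Since $e^t\le1+3t/2$ on this interval, the process
\[
\exp\Big(\eta\sum_{i\le n}\chi_i\Big(\frac{b_i}{p_i}-\frac32\Big)\alpha_i^2\Big)
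\]
is a supermartingale. Except with probability $e^{-L/4}$, the sum over $i$ never exceeds $\beta^2/2$.
\item[Cross term] By (A2), $\exp\sum_{i\le n}(\alpha_i\xi_i/4-\alpha_i^2/32)$ is a supermartingale. Except with probability $e^{-L}$, the sum $\sum_{i\le n}(2\alpha_i\xi_i-\alpha_i^2/4)$ never exceeds $8L$.
\item[Noise term] Condition on the past at the start of a block, and apply Lemma \ref{lem:self} with $a_n=\sqrt{L/2}\,H^{-1/2}x_n$, $\zeta_n=\xi_n$ and $z=L$. By \eqref{eq:block}, the trace of $A_n$ is at most $1$ throughout the block. Except with probability $e^{-L}$ for each of the at most $T$ blocks, $\|W\|^2_{H^{-1}}\le(2/L)(2+4L)\le9$.
\end{description}
We finish by induction on the refreshes. Initially $\|e\|_H^2\le L\le\beta^2$. Suppose that (iii) holds up to the start of some block. Then \eqref{eq:p} shows that $\chi_n=1$ up to the end of that block. Summing \eqref{eq:decomp} over the blocks so far and using (ii), we obtain
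\[
\|e'\|_{H'}^2\le L+\frac{\beta^2}2+8L+18\cdot6002\,dL^2\le\beta^2,
\]
because $\beta^2/2=125000\,dL^2$. This proves (iii). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
We compare the hard environment with a reference run in which the long arm is absent:
\begin{description}
\item[Step 1] defines the environment and the reference run;
\item[Step 2] shows that no oracle call is likely to distinguish them (Proposition \ref{prop:hidden});
\item[Step 3] shows that the long arm is much better than the arms played (Proposition \ref{prop:gap});
\item[Step 4] combines the two propositions.
\end{description}

\subsection*{\underline{Step 1: The environment}}
Put
\[
z=\log(20QT),\qquad\Lambda=\min\{M,d/z\},\qquad r=\frac5{\sqrt\Gamma},\qquad\sigma^2=\min\Big\{\frac1{4d},\ \frac d{Tr^2}\Big\}.
\]
Then $\Gamma=k\Lambda/d$. The assumption $\Gamma\ge2^{15}$ gives $r\le1/32$ and $d\ge2^{15}$.

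For each set of $k$ coordinates, take a $1/2$-net of the unit sphere of the corresponding subspace, with at most $5^k$ points. Let $\cC$ be the union of these nets, multiplied by $r$. It has at most $(5d)^k$ points, each of norm $r$. The $k$ coordinates of any $v\in\R^d$ that are largest in absolute value form a vector of norm at least $\sqrt{k/d}\,\|v\|$. Choosing a net point near the direction of that vector gives
\begin{align}\label{eq:support}
h_\cC(v):=\max_{x\in\cC}x\tp v\ge\frac r2\sqrt{\frac kd}\,\|v\|=\frac{5\|v\|}{2\sqrt\Lambda}.
\end{align}
Fix an oracle for $\cC$.

For any history of arms and rewards, define
\[
\Sigma_n=\Big(\sigma^{-2}I+\sum_{i<n}x_ix_i\tp\Big)^{-1},\qquad\mu_n=\Sigma_n\sum_{i<n}y_ix_i,\qquad w_n=\theta^*-\mu_n .
\]
Split the rounds into consecutive phases of length $\lceil T/M\rceil$, the last possibly shorter. Throughout the phase that starts at round $t$, the environment with parameter $\theta^*$ offers
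\[
\cD_n=\begin{cases}\cC\cup\{u_t\}&\text{if }\|u_t\|\le1,\\ \cC&\text{otherwise,}\end{cases}
\qquad\text{where }\ u_t=\frac{w_t}{2\sigma\sqrt d}.
\]
On input $v$, its oracle returns $u_t$ if $u_t\in\cD_n$ and $u_t\tp v>h_\cC(v)$. Otherwise it answers as the oracle for $\cC$ does. For every fixed $\theta^*$ with $\|\theta^*\|\le1$, this is an environment of the kind stated in the theorem.

In the \emph{reference run}, we draw $\theta^*\sim\cN(0,\sigma^2I)$ and offer $\cC$ in every round. Until Step 4, all random variables refer to this run. When $\theta^*=0$ the learner plays in $\cC$ almost surely. Since the noise is Gaussian, the laws of the history under different parameters have the same null sets, so the same is true for every $\theta^*$. In particular $\|x_n\|=r$.

Let $\cF_n$ be generated by the learner's random seed and $y_1,\dots,y_{n-1}$. The oracle for $\cC$ is a fixed function, so the calls of round $n$, their answers and $x_n$ are all $\cF_n$-measurable. By Bayes' rule, the law of $\theta^*$ given $\cF_n$ is $\cN(\mu_n,\Sigma_n)$. Thus
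\begin{align}\label{eq:posterior}
w_n\mid\cF_n\sim\cN(0,\Sigma_n),\qquad\Sigma_n\preceq\sigma^2I,\qquad
\tr\Sigma_n\ge\frac{d^2}{\tr\Sigma_n^{-1}}\ge\frac{d^2}{d\sigma^{-2}+Tr^2}\ge\frac{d\sigma^2}2 .
\end{align}

\subsection*{\underline{Step 2: The long arm stays hidden}}
Each call is addressed to the oracle of some round, and so to some phase. Let $\mathcal H$ be the event that $u_t\tp v\le h_\cC(v)$ for every call $v$, where $t$ is the first round of the phase addressed.

\begin{proposition}\label{prop:hidden}
$P(\mathcal H)\ge9/10$.
\end{proposition}
\begin{proof}
A call with $v=0$ satisfies the condition trivially, so by scaling we may assume $\|v\|=1$. Suppose that $v$ is submitted in round $n$ and is addressed to the phase starting at $t$. Then $0\le n-t\le\lceil T/M\rceil-1+T/M\le2T/M$. We write
\begin{align}\label{eq:split}
v\tp w_t=\underbrace{v\tp w_n}_{\text{current error}}+\underbrace{v\tp(\mu_n-\mu_t)}_{\text{drift}} .
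\end{align}
\begin{description}
\item[Current error] The vector $v$ is $\cF_n$-measurable. By \eqref{eq:posterior}, $P(v\tp w_n>\sigma\sqrt{2z}\mid\cF_n)\le e^{-z}$. There are at most $QT$ calls, so except with probability $QTe^{-z}=1/20$, every call has
\[
v\tp w_n\le\sigma\sqrt{2z}\le\sigma\sqrt{2d/\Lambda}.
\]
\item[Drift] Put
\[
a_i=\frac{\Sigma_ix_i}{\sigma\sqrt{1+x_i\tp\Sigma_ix_i}},\qquad\zeta_i=\frac{y_i-x_i\tp\mu_i}{\sqrt{1+x_i\tp\Sigma_ix_i}} .
\]
Then $a_i$ is $\cF_i$-measurable, and $\zeta_i$ is standard Gaussian given $\cF_i$. The Sherman--Morrison formula gives
\[
\mu_{i+1}-\mu_i=\sigma\zeta_ia_i,\qquad\Sigma_i-\Sigma_{i+1}=\sigma^2a_ia_i\tp .
\]
Hence $\sum_{i=t}^{n-1}a_ia_i\tp=(\Sigma_t-\Sigma_n)/\sigma^2\preceq I$. Since $\|a_i\|^2\le\sigma^2r^2\le d/T$, the trace of this matrix is at most $2d/M$. Apply Lemma \ref{lem:self} from the start of each of the at most $T$ phases. Except with probability $Te^{-z}\le1/20$, all the pairs $(t,n)$ under consideration satisfy
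\[
\|\mu_n-\mu_t\|^2\le\sigma^2(4d/M+4z)\le8\sigma^2d/\Lambda .
\]
\end{description}
Outside these two events, \eqref{eq:split} gives $v\tp w_t\le(\sqrt2+\sqrt8)\,\sigma\sqrt{d/\Lambda}<5\sigma\sqrt{d/\Lambda}$. So $u_t\tp v<5/(2\sqrt\Lambda)\le h_\cC(v)$ by \eqref{eq:support}.
\end{proof}

\subsection*{\underline{Step 3: The long arm is valuable}}
For a phase starting at $t$, let $\mathcal G_t$ be the event that
\[
\|\theta^*\|\le2\sigma\sqrt d,\qquad\|w_t\|\le2\sigma\sqrt d,\qquad w_t\tp\theta^*\ge d\sigma^2/4 .
\]

\begin{proposition}\label{prop:gap}
$P(\mathcal G_t)\ge2/5$. On $\mathcal G_t$ we have $\|\theta^*\|\le1$, $\|u_t\|\le1$, and $(u_t-x)\tp\theta^*\ge\sigma\sqrt d/16$ for all $x\in\cC$.
\end{proposition}
\begin{proof}
Both $\|\theta^*\|^2$ and $\|w_t\|^2$ have mean at most $d\sigma^2$. By Markov's inequality, each of the first two conditions fails with probability at most $1/4$.

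For the third, write $w_t\tp\theta^*=\|w_t\|^2+w_t\tp\mu_t$. By \eqref{eq:posterior}, its mean given $\cF_t$ is $\tr\Sigma_t\ge d\sigma^2/2$. Its variance given $\cF_t$ is
\[
2\tr(\Sigma_t^2)+\mu_t\tp\Sigma_t\mu_t\le2d\sigma^4+\sigma^2\|\mu_t\|^2 .
\]
Since $\E\|\mu_t\|^2\le\E\|\theta^*\|^2=d\sigma^2$, this variance has mean at most $3d\sigma^4$. By Chebyshev's inequality, the third condition fails with probability at most $3d\sigma^4/(d\sigma^2/4)^2=48/d\le1/10$. Hence $P(\mathcal G_t)\ge2/5$.

On $\mathcal G_t$, the norm bounds follow from $\sigma^2\le1/(4d)$ and the definition of $u_t$. Finally $u_t\tp\theta^*\ge\sigma\sqrt d/8$, while $x\tp\theta^*\le2r\sigma\sqrt d\le\sigma\sqrt d/16$ for $x\in\cC$.
\end{proof}

\subsection*{\underline{Step 4: Derivation of the bound}}
Whenever $\|\theta^*\|\le1$, also run the learner in the environment of Step 1, with the same $\theta^*$, noise and random seed as in the reference run. Let $\cR_T$ be the regret of this second run.

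On $\mathcal H$ the two runs coincide. Indeed, if they agree up to some call, then that call and the relevant $u_t$ are the same in both, and by the definition of $\mathcal H$ so is the answer. Equal answers lead to equal arms and rewards.

Let round $n$ lie in the phase starting at $t$. By the two propositions, $P(\mathcal H\cap\mathcal G_t)\ge1/4$. On this event $\|\theta^*\|\le1$, the arm $u_t$ is on offer in the second run, and the learner plays in $\cC$. So the regret of round $n$ is at least $\sigma\sqrt d/16$. The regret of a round is never negative, and therefore
\[
\E\big[\cR_T\,\mathbf 1\{\|\theta^*\|\le1\}\big]\ge\frac{T\sigma\sqrt d}{64}=\frac1{64}\min\Big\{\frac T2,\ \frac{d\sqrt{\Gamma T}}5\Big\}\ge\frac1{320}\min\big\{T,\ d\sqrt{\Gamma T}\big\}.
\]
The left side is an average over $\theta^*$. Hence some fixed $\theta^*$ in the unit ball has at least this expected regret. \qed

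\paragraph{Convex optimisation oracles}
Replace $\cC$ and each $\cD_n$ by their convex hulls, and let a call submit a convex function $f:\R^d\to\R$ and receive a minimiser over the set. The arms of the reference run now satisfy $\|x_n\|\le r$, which is all that the estimates above use. In that run, the answer $x$ minimises $f$ over the hull of $\cC$. So $f$ has a subgradient $-v$ at $x$ with $x\tp v=h_\cC(v)$, and $v$ can be chosen as a function of $f$ alone. If $u_t\tp v\le h_\cC(v)$, the same subgradient shows that $x$ also minimises $f$ over the hull of $\cC\cup\{u_t\}$, and we let the oracle return $x$. Defining $\mathcal H$ through these vectors $v$, the proof is unchanged.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille17}
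M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. In \emph{AISTATS}, 2017.

\bibitem[Abeille et~al.(2025)]{abeille25}
M.~Abeille, D.~Janz and C.~Pike-Burke. When and why randomised exploration works (in linear bandits). In \emph{ALT}, 2025.

\bibitem[Agrawal and Goyal(2013)]{agrawal}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. In \emph{ICML}, 2013. Full version, arXiv:1209.3352.

\bibitem[Brieden et~al.(2001)]{brieden}
A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48:63--105, 2001.

\bibitem[Cherapanamjeri and Nelson(2020)]{cherapanamjeri}
Y.~Cherapanamjeri and J.~Nelson. On adaptive distance estimation. In \emph{NeurIPS}, 2020.

\bibitem[Cohen et~al.(2016)]{cohen}
M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.

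\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~P. Hayes and S.~M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem[Ding et~al.(2021)]{ding}
Q.~Ding, C.-J. Hsieh and J.~Sharpnack. An efficient algorithm for generalized linear bandit: online stochastic gradient descent and Thompson sampling. In \emph{AISTATS}, 2021.

\bibitem[Gopalan(2026)]{gopalan}
A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

\bibitem[Goranci et~al.(2026)]{goranci}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao and G.~Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

\bibitem[Hamidi and Bayati(2020)]{hamidi}
N.~Hamidi and M.~Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

\bibitem[Hazan et~al.(2007)]{hazan}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

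\bibitem[Jiang et~al.(2023)]{jiang}
S.~Jiang, B.~Peng and O.~Weinstein. The complexity of dynamic least-squares regression. In \emph{FOCS}, 2023.

\bibitem[Jin(2026)]{jin}
T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

\bibitem[Korda et~al.(2013)]{korda}
N.~Korda, Prashanth L.~A. and R.~Munos. Fast gradient descent for drifting least squares regression, with application to bandits. arXiv:1307.3176, 2013.

\bibitem[Kuzborskij et~al.(2019)]{kuzborskij}
I.~Kuzborskij, L.~Cella and N.~Cesa-Bianchi. Efficient linear bandits through matrix sketching. In \emph{AISTATS}, 2019.

\bibitem[Lattimore(2023)]{lattimore23}
T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{COLT}, 2023.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

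\bibitem[Lu and Van~Roy(2017)]{lu}
X.~Lu and B.~Van~Roy. Ensemble sampling. In \emph{NIPS}, 2017.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
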